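# Turnpike Property of Stochastic Linear-Quadratic Optimal Control Problems with Regime Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study homogeneous stochastic linear-quadratic problems with regime switching and positive definite weights, in which the controller receives a forecast of the regimes but not of the Brownian motion. When the regimes are known $\tau$ time units ahead, the exponential turnpike property holds exactly when the infinite horizon cost is finite. The set of such lead times is empty, $[0,\infty]$, or $(\tau_*,\infty]$ with $\tau_*<\infty$. Thus a finite forecast stabilizes every system that complete foreknowledge stabilizes. If one lead time $\tau_0$ works, the turnpike constants are uniform in $\tau\ge\tau_0$, and the optimal pair converges exponentially in $\tau$ to that of the clairvoyant controller. No uniform controllability or stabilizability is assumed. State errors are estimated at each time, and control errors in the integral sense. Without Brownian noise, finitely many matrix inequalities decide, except in a borderline case, whether every positive lead time works. Finally, for a stabilizable planar system, one bit of information about the regime path can make the convergence arbitrarily slow.

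**Keywords.** Turnpike property, regime switching, linear-quadratic control, preview, value of information, stabilizability.

**AMS 2020 Mathematics Subject Classification.** 49N10, 93E15, 93E20.

## 1 Introduction

Throughout, $(\Omega,\mathscr F,\mathbb P)$ is a complete probability space carrying a scalar Brownian motion $W(\cdot)$ and an independent Markov chain $\alpha(\cdot)$ on a finite set $\mathcal M$. The generator $(\lambda_{ij})$ of the chain is arbitrary. The natural filtrations are $\{\mathscr F^W_s\}$ and $\{\mathscr F^\alpha_s\}$, and all $\sigma$-fields are completed. The *state equation* is

$$
\begin{cases}
dX(s)=\{A(\alpha(s))X(s)+B(\alpha(s))u(s)\}ds+\{C(\alpha(s))X(s)+D(\alpha(s))u(s)\}dW(s),\\
X(0)=x,\quad \alpha(0)=i,
\end{cases}\tag{1.1}
$$

with $X(s)\in\mathbb R^n$ and $u(s)\in\mathbb R^m$. For $0<T\le\infty$, the *cost functional* is

$$
J_T(x,i;u)=\mathbb E\int_0^T g(X(s),\alpha(s),u(s))\,ds,\qquad
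g(x,j,u)=\langle Q(j)x,x\rangle+2\langle S(j)x,u\rangle+\langle R(j)u,u\rangle .
$$

The following hypothesis is in force in the whole paper.

**(H)** There is $c_0>0$ such that $g(x,j,u)\ge c_0(|x|^2+|u|^2)$ for all $(x,j,u)$.

A *forecast* is a filtration $\mathbb H=\{\mathscr H_s\}$ which is independent of $W$ and satisfies $\mathscr F^\alpha_s\subset\mathscr H_s$. A control is *$\mathbb H$-admissible* if it is progressively measurable for $\{\mathscr H_s\vee\mathscr F^W_s\}$ and square integrable on $[0,t]\times\Omega$ for each finite $t\le T$. Since $W$ is a Brownian motion in this filtration, (1.1) is well posed. We call $Z=(X,u)$ an *admissible pair*.

**Problem (LQ)$^{\mathbb H}_T$.** Given $(x,i)$, minimize $J_T(x,i;u)$ over the $\mathbb H$-admissible controls.

The value is denoted by $V^{\mathbb H}_T(x,i)$, and the optimal pair by $\bar Z^{\mathbb H}_T=(\bar X^{\mathbb H}_T,\bar u^{\mathbb H}_T)$. The main example is the forecast with *lead time* $\tau\in[0,\infty]$,

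$$
\mathbb H^\tau=\{\mathscr F^\alpha_{s+\tau}\}_{s\ge0},
$$

for which we write $V^\tau_T$ and $\bar Z^\tau_T$. The case $\tau=0$ is the usual problem, and $\tau=\infty$ is the *clairvoyant* problem. Put

$$
\mathcal T=\{\tau\in[0,\infty]: V^\tau_\infty(x,i)<\infty\ \text{ for all }(x,i)\}.
$$

Turnpike theory comes from economic growth [13, 3]; see [2] for its classical development. For stochastic linear-quadratic (LQ) problems it was initiated by Sun–Wang–Yong [15], and mean-field systems were treated in [16]. Mei–Wang–Yong [12] considered (1.1) with $\tau=0$, positive switching rates and a mean-square stabilizing feedback, so that $0\in\mathcal T$. For initial states $x$ and $y$ they obtained

$$
\mathbb E\big(|\bar X^x_T(s)-\bar X^y_\infty(s)|^2+|\bar u^x_T(s)-\bar u^y_\infty(s)|^2\big)
\le Ke^{-\delta s}|x-y|^2+Ke^{-\delta s}e^{-2\delta(T-s)}|x|^2. \tag{1.2}
$$

Later papers cover games [6] and mean-field problems [11] with regime switching. Ergodic problems with random coefficients are studied in [7].

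Estimate (1.2) says that a distant terminal time has little effect on the present decision. This suggests that knowledge of distant regimes should also be worth little. Results of this kind are known for previewed disturbances in time-invariant systems [18, 10]. For previewed coefficients, the closest result known to us is that of Lin et al. [8], who prove pathwise exponential bounds for predictive control of uniformly controllable discrete-time systems. Worst-case design with a finite preview of the modes is developed in [4].

Uniform hypotheses exclude basic switching models, such as an unstable plant whose actuator fails for exponentially distributed periods. In such a model the conditional cost, given a long forecast, can be arbitrarily large, and the current state is correlated with it. The proof of (1.2) uses a bounded Riccati solution as a Lyapunov function, and no such bound is then available uniformly in $\tau$.

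We assume only that the expected cost is finite, which is also necessary. Our results are as follows.

1. The exponential turnpike property holds for $\mathbb H^\tau$ if and only if $\tau\in\mathcal T$. The set $\mathcal T$ is $\varnothing$, $[0,\infty]$, or $(\tau_*,\infty]$ with $\tau_*<\infty$, and every $\tau_*\in[0,\infty)$ occurs. The constants obtained from one $\tau_0\in\mathcal T$ serve for all $\tau\ge\tau_0$, and for a larger class of forecasts which allows random lead times and false alarms. Unlike in (1.2), the control error is integrated in time.

2. For $\tau\ge\tau_0\in\mathcal T$, all information about the regimes beyond the lead time $\tau$ is worth at most $Ke^{-\delta\tau}|x|^2$. With independent additive noise, a lead time of order $\log T$ gives bounded expected regret against the clairvoyant controller.

3. If $C=D=0$, a number $r_0$ defined by finitely many matrix inequalities governs short forecasts. Every $\tau>0$ belongs to $\mathcal T$ if $r_0<0$, and only if $r_0\le0$. In particular, any positive lead time suffices when each regime is controllable, even if the system is not stabilizable.

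4. The turnpike property is not monotone in the information. For a system satisfying the assumptions of [12], it holds with no forecast and with complete foreknowledge, yet one bit of information can make the convergence slower than any prescribed rate.

We take from [12] the idea of comparing horizons by dynamic programming. Our use of concavity in a terminal weight is related to the convergence proofs of relaxed dynamic programming [9, 14]. The additional ingredient is a projection which removes the correlation between the terminal state and the future regimes.

Section 2 contains this projection and other preliminaries. Section 3 treats the value function. The main results are proved in Section 4, and Section 5 concludes. The letter $K$ denotes a constant which may change from line to line.

## 2 Preliminary Considerations

### 2.1 Optimal pairs

For an interval $I$, let

$$
\|Z\|_I^2=\mathbb E\int_I g(X(s),\alpha(s),u(s))\,ds,
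$$

and let $\langle\cdot,\cdot\rangle_I$ be the associated inner product. By (H), this norm is equivalent to the $L^2$ norm.

**Proposition 2.1.** *Let $\mathbb H$ be any forecast.*

(i) *If $V^{\mathbb H}_T(x,i)<\infty$, there is a unique optimal pair. It is linear in $x$, and it is orthogonal to every admissible pair of finite cost starting from $0$. Every admissible pair $Z$ of finite cost starting from $x$ satisfies*

$$
\|Z\|^2_{[0,T]}-V^{\mathbb H}_T(x,i)=\|Z-\bar Z^{\mathbb H}_T\|^2_{[0,T]}.\tag{2.1}
$$

(ii) *As $T\to\infty$, $V^{\mathbb H}_T(x,i)\nearrow V^{\mathbb H}_\infty(x,i)$. If the limit is finite, then*

$$
V^{\mathbb H}_\infty(x,i)-V^{\mathbb H}_T(x,i)=\|\bar Z^{\mathbb H}_\infty-\bar Z^{\mathbb H}_T\|^2_{[0,T]}+\|\bar Z^{\mathbb H}_\infty\|^2_{[T,\infty)}.\tag{2.2}
$$

*Proof.* The admissible pairs of finite cost starting from $x$ form a closed affine subspace of $L^2$, parallel to the subspace of those starting from $0$. The projection theorem gives (i).

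Clearly $V^{\mathbb H}_T$ increases with $T$ and is at most $V^{\mathbb H}_\infty$. Suppose its limit $v$ is finite. Extend $\bar Z^{\mathbb H}_T$ by zero and take a weak limit $Z$ along a sequence $T\to\infty$. On each bounded interval the admissible pairs starting from $x$ form a weakly closed set. Hence $Z$ is admissible, and $\|Z\|^2_{[0,\infty)}\le v$. Finally, (2.2) is (2.1) applied to the restriction of $\bar Z^{\mathbb H}_\infty$. ∎

**Lemma 2.2.** *There is $c>0$, depending only on the coefficients, such that for every forecast and every admissible pair,*

$$
c\sup_{s\in[t,t+1]}\mathbb E|X(s)|^2\le\|Z\|^2_{[t,t+1]},\qquad t\ge0.\tag{2.3}
$$

*Proof.* Let $f(s)=\mathbb E|X(s)|^2$. Itô's formula gives $|f'|\le K\,\mathbb E(|X|^2+|u|^2)$ almost everywhere. Now use $\sup_{[t,t+1]}f\le\int_t^{t+1}(f+|f'|)ds$ and (H). ∎

### 2.2 Chronological forecasts

The next definition expresses that news about the environment after time $T$ can be discarded without revealing anything new about the environment before $T$.

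**Definition 2.3.** A forecast $\mathbb H$ is *chronological* if there is a filtration $\{\mathscr E_t\}$, independent of $W$ and with $\mathscr H_\infty\subset\mathscr E_\infty$, such that:

(i) $\alpha$ is an $\{\mathscr E_t\}$-adapted Markov chain with generator $(\lambda_{ij})$ relative to $\{\mathscr E_t\}$;

(ii) for $0\le s\le T<\infty$, if $\xi$ is bounded and $\mathscr H_s$-measurable, then $\mathbb E[\xi\,|\,\mathscr E_T]$ is $\mathscr H_s$-measurable.

**Example 2.4.** (a) Each $\mathbb H^\tau$ is chronological, with $\mathscr E_t=\mathscr F^\alpha_t$. So is $\mathscr H_s=\mathscr F^\alpha_{\zeta(s)}$ for any increasing family of stopping times $\zeta(s)\ge s$ of the chain. Indeed, the conditional expectation in (ii) is then $\mathscr F^\alpha_{\zeta(s)\wedge T}$-measurable.

(b) Generate $\alpha$ by independent Poisson clocks, where a ring of type $(i,j)$ moves the chain to $j$ if it is at $i$. Add independent Poisson clocks whose rings are false alarms. Give every ring an independent lead time, drawn from an arbitrary law, and announce its time and type that long in advance. Let $\mathscr H_s$ be generated by $\mathscr F^\alpha_s$ and the announcements received by time $s$. Let $\mathscr E_T$ be generated by the marked rings in $[0,T]$. For $s\le T$, the field $\mathscr H_s$ is generated by a subfield of $\mathscr E_T$ and a field independent of $\mathscr E_T$. Hence this forecast is chronological.

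**Lemma 2.5.** *Let $\mathbb H$ be a forecast and $T\le\infty$. Let $\mathscr A\supset\mathscr F^\alpha_T$ be a $\sigma$-field such that $\mathscr A\vee\mathscr H_\infty$ is independent of $W$. Suppose that $\mathbb E[\,\cdot\,|\mathscr A]$ preserves $\mathscr H_s$-measurability for $s\le T$. If $Z$ is an admissible pair on $[0,T]$, then so is*

$$
\widetilde Z(s)=\mathbb E[Z(s)\,|\,\mathscr A\vee\mathscr F^W_\infty].
$$

*It has the same initial state and is adapted to $\{\mathscr A\vee\mathscr F^W_s\}$. Moreover, $\|\widetilde Z\|_{[0,T]}\le\|Z\|_{[0,T]}$ and $\mathbb E|\widetilde X(s)|^2\le\mathbb E|X(s)|^2$.*

*Proof.* Consider a process $\xi\eta\mathbf 1_{(a,b]}$, where $\xi$ is bounded and $\mathscr H_a$-measurable and $\eta$ is bounded and $\mathscr F^W_a$-measurable. By independence, its conditional expectation is $\mathbb E[\xi|\mathscr A]\eta\mathbf 1_{(a,b]}$, which is adapted to both filtrations. For this process, conditioning commutes with Lebesgue and Itô integration.

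On bounded intervals such processes span a dense subspace of the square integrable progressive processes. Hence both facts extend to all of them. The coefficients of (1.1) on $[0,T]$ are $\mathscr A$-measurable, so $\widetilde Z$ satisfies (1.1). The two estimates follow from Jensen's inequality. ∎

We shall repeatedly *restart* a pair in the following way. Suppose that for each $j\in\mathcal M$ we have $\mathbb H^\tau$-admissible pairs $Z^{x,j}$ starting from $(x,j)$ and linear in $x$. Regard them as functionals of the paths $(\alpha,W)$. Let $\mathbb H\supset\mathbb H^\tau$ be chronological, and let $Z$ be an admissible pair on $[0,T]$ such that

$$
X(T)\ \text{ is }\ \mathscr E_T\vee\mathscr F^W_T\text{-measurable}.\tag{2.4}
$$

Continue $Z$ after $T$ by evaluating $Z^{X(T),\alpha(T)}$ on the shifted paths $(\alpha(T+\cdot),W(T+\cdot)-W(T))$. By linearity in the initial state, the result is an $\mathbb H$-admissible pair. By (2.4) and the Markov property, the conditional cost and second moments of the continuation are those of $Z^{x,j}$, evaluated at $(x,j)=(X(T),\alpha(T))$. This last assertion can fail without (2.4).

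## 3 Convergence and Finiteness of the Value Function

For $\tau_0\in\mathcal T$, define

$$
\kappa=\max_{i\in\mathcal M,\,|x|=1}V^{\tau_0}_\infty(x,i),\qquad \delta=c/\kappa.\tag{3.1}
$$

The value is a quadratic form in $x$, so $\kappa<\infty$. By Lemma 2.2, $0<\delta\le1$.

**Theorem 3.1.** *Let $\tau_0\in\mathcal T$, and let $\mathbb H\supset\mathbb H^{\tau_0}$ be chronological. Then*

$$
0\le V^{\mathbb H}_\infty(x,i)-V^{\mathbb H}_T(x,i)\le\kappa\,e^{-\delta(T-1)}|x|^2,\qquad T\ge0,\tag{3.2}
$$

*where $V^{\mathbb H}_0=0$.*

*Proof.* We suppress $\mathbb H$ and $(x,i)$. For $k\ge0$, set

$$
\varphi_T(k)=\inf_u\big\{J_T(x,i;u)+k\,\mathbb E|X(T)|^2\big\}.
$$

As an infimum of affine functions, $\varphi_T$ is concave. Also $\varphi_T(0)=V_T$.

*Step 1. A large terminal weight.* Take an admissible pair $Z$ on $[0,T]$ and apply Lemma 2.5 with $\mathscr A=\mathscr E_T$. The new pair satisfies (2.4). Restart it with the optimal pairs $\bar Z^{\tau_0}_\infty$. The total cost is at most

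$$
\|\widetilde Z\|^2_{[0,T]}+\kappa\,\mathbb E|\widetilde X(T)|^2\le\|Z\|^2_{[0,T]}+\kappa\,\mathbb E|X(T)|^2.
$$

Hence $V_\infty\le\varphi_T(\kappa)$.

*Step 2. A small terminal weight.* By Lemma 2.2, every admissible pair on $[0,T+1]$ satisfies $J_{T+1}\ge J_T+c\,\mathbb E|X(T)|^2$. Hence $V_{T+1}\ge\varphi_T(c)$.

*Step 3. Contraction.* Put $\Delta_T=V_\infty-V_T$. Concavity and the first two steps give

$$
\Delta_T\le\varphi_T(\kappa)-\varphi_T(0)\le\frac\kappa c\big[\varphi_T(c)-\varphi_T(0)\big]\le\frac1\delta(\Delta_T-\Delta_{T+1}).
$$

Thus $\Delta_{T+1}\le(1-\delta)\Delta_T$. Since $\Delta_T\le V_\infty\le\kappa|x|^2$ for all $T$, iteration proves (3.2). ∎

Consequently, membership in $\mathcal T$ can be certified on a finite horizon.

**Proposition 3.2.** *Let $\tau\in[0,\infty]$ and $\gamma\in(0,1)$. Then $\tau\in\mathcal T$ if and only if there are $L\in(0,\infty)$ and $\mathbb H^\tau$-admissible controls on $[0,L]$, linear in $x$, such that*

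$$
\mathbb E|X(L)|^2\le\gamma|x|^2\qquad\text{for all }(x,i).\tag{3.3}
$$

*Proof.* If $\tau\in\mathcal T$, then (2.2), (2.3) and (3.2) give $\mathbb E|\bar X^\tau_\infty(L)|^2\le Ke^{-\delta L}|x|^2$. This yields (3.3) for large $L$.

Conversely, apply Lemma 2.5 with $\mathscr A=\mathscr F^\alpha_L$. This preserves linearity and (3.3), and it ensures (2.4) at time $L$. Restart at $L,2L,\dots$. Then $\mathbb E|X(kL)|^2\le\gamma^k|x|^2$, and the cost on $[kL,(k+1)L]$ is at most $K\gamma^k|x|^2$. ∎

## 4 Main Results

### 4.1 Turnpike property and critical lead time

We say that $\mathbb H$ has the *exponential turnpike property* if, for each $i$, there are $\beta>0$ and a pair of processes $Z_*$, independent of $x$ and $T$, such that

$$
\|\bar Z^{\mathbb H}_T-Z_*\|^2_{[s,s+1]}\le K(x)\big(e^{-\beta s}+e^{-\beta(T-s)}\big),\qquad 0\le s\le T-1<\infty.\tag{4.1}
$$

The optimal pair starting from $0$ vanishes. By the triangle inequality, one may therefore always take $Z_*=0$.

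**Theorem 4.1.** *Let $\tau_0\in\mathcal T$, and let $\delta$ be given by (3.1). There is $K>0$ such that for every chronological forecast $\mathbb H\supset\mathbb H^{\tau_0}$, the optimal pairs starting from $(x,i)$ and $(y,i)$ satisfy*

$$
\mathbb E|\bar X^x_T(s)-\bar X^y_\infty(s)|^2+\|\bar Z^x_T-\bar Z^y_\infty\|^2_{[s,T]}
\le Ke^{-\delta s}|x-y|^2+Ke^{-\delta T}|x|^2\tag{4.2}
$$

*for $1\le T<\infty$ and $s\in[0,T]$. In particular, the same constants serve for all $\mathbb H^\tau$ with $\tau\in[\tau_0,\infty]$.*

*Proof.* By linearity,

$$
\bar Z^x_T-\bar Z^y_\infty=(\bar Z^x_T-\bar Z^x_\infty)+\bar Z^{x-y}_\infty .
$$

By (2.2) and (3.2),

$$
\|\bar Z^x_T-\bar Z^x_\infty\|^2_{[0,T]}\le Ke^{-\delta T}|x|^2,\qquad
\|\bar Z^{x-y}_\infty\|^2_{[s,\infty)}\le Ke^{-\delta s}|x-y|^2.
$$

Both summands are admissible pairs. Apply Lemma 2.2 to the first on a unit subinterval of $[0,T]$ containing $s$, and to the second on $[s,s+1]$. ∎

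Since $e^{-\delta T}\le e^{-\delta s/2}e^{-\delta(T-s)}$, the right side of (4.2) is bounded by that of (1.2) with $\delta/2$ in place of $\delta$.

**Theorem 4.2.** (i) *The forecast $\mathbb H^\tau$ has the exponential turnpike property if and only if $\tau\in\mathcal T$.*

(ii) *Either $\mathcal T=\varnothing$, or $\mathcal T=[0,\infty]$, or $\mathcal T=(\tau_*,\infty]$ for some $\tau_*\in[0,\infty)$. In particular, if the clairvoyant cost is finite for all $(x,i)$, then some finite lead time gives the exponential turnpike property.*

*Proof.* (i) Sufficiency is Theorem 4.1 with $y=0$. Conversely, take $Z_*=0$ in (4.1) and sum over $s=0,\dots,T-1$ for integer $T$. This bounds $V^\tau_T(x,i)$ uniformly in $T$. Proposition 2.1(ii) then gives $\tau\in\mathcal T$.

(ii) If $\tau\in\mathcal T$, then clearly $[\tau,\infty]\subset\mathcal T$. It remains to show that a positive $\tau\in\mathcal T$ is never the least element. Choose $L$ and controls $u$ satisfying (3.3) with $\gamma=1/4$.

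If $\tau=\infty$, Lemma 2.5 with $\mathscr A=\mathscr F^\alpha_L$ turns these into $\mathbb H^L$-admissible controls. Hence $L\in\mathcal T$.

If $\tau<\infty$, put $u_h(s)=u(s-h)\mathbf 1_{\{s\ge h\}}$ for $0<h<\tau$. These controls are $\mathbb H^{\tau-h}$-admissible and linear in $x$. As $h\to0$ they converge to $u$ in $L^2([0,L]\times\Omega)$, uniformly for $|x|\le1$. For small $h$ they satisfy (3.3) with $\gamma=1/2$. Hence $\tau-h\in\mathcal T$. ∎

The following example shows that every positive critical lead time occurs.

**Example 4.3.** Let $n=2$, $m=1$, $C=D=0$ and $\mathcal M=\{0,1,2,3\}$. Regime $0$ is an outage, with $A(0)=aI$ and $B(0)=0$. In the active regimes $j=1,2,3$, let $A(j)=0$ and $B(j)=b_j$, where the $b_j$ are unit vectors at mutual angles $2\pi/3$. The only nonzero switching rates are $\lambda_{0j}=1/3$ and $\lambda_{j0}=1$. Suppose $\nu:=1-2a\in(1/3,1/2)$. We claim that

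$$
\mathcal T=(\tau_*,\infty],\qquad \tau_*=\frac1\nu\log\frac1{6\nu-2}.\tag{4.3}
$$

As $\nu$ varies, $\tau_*$ takes every value in $(0,\infty)$.

Number the active sojourns by $k\ge0$. Let $j_k$ be their regimes, let $z_k$ and $z_k'$ be their initial and final states, and let $\sigma_k$ be the length of the following outage. The distance $y_k$ from the state to the line $\mathbb Rb_{j_k}$ is constant during the $k$-th active sojourn, and

$$
y_{k+1}=e^{a\sigma_k}\operatorname{dist}(z_k',\mathbb Rb_{j_{k+1}}),\qquad
\frac13\sum_{j=1}^3\operatorname{dist}(z,\mathbb Rb_j)^2=\frac{|z|^2}2 .
$$

Define

$$
\mu(\tau)=\mathbb E\Big[e^{2a\sigma_0}\Big(\frac13+\frac16\mathbf 1_{\{\sigma_0>\tau\}}\Big)\Big]=\frac{2+e^{-\nu\tau}}{6\nu}.
$$

Then (4.3) says that $\tau\in\mathcal T$ if and only if $\mu(\tau)<1$.

Suppose $\mu(\tau)\ge1$, and start in an active regime with $y_0>0$. Whenever $C=D=0$, conditioning on $\mathscr H_\infty$ shows that it suffices to consider controls not depending on $W$. Put $\hat y_0=y_0$, and

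$$
\hat y_{k+1}=\begin{cases}y_{k+1},&\sigma_k>\tau,\\ e^{a\sigma_k}\hat y_k\mathbf 1_{\{j_{k+1}=j_k\}},&\sigma_k\le\tau.\end{cases}
$$

By induction, $\hat y_k\le y_k$. Let $\mathscr L$ be generated by all the sojourn lengths. Given $\mathscr L$, the labels $j_1,j_2,\dots$ are independent and uniform. If $\sigma_k>\tau$, then $z_k'$ depends only on the lengths and on $j_0,\dots,j_k$. By induction, the same is always true of $\hat y_k$. Using $|z_k'|\ge\hat y_k$, we obtain

$$
\mathbb E[\hat y_{k+1}^2|\mathscr L]\ge e^{2a\sigma_k}\Big(\frac13+\frac16\mathbf 1_{\{\sigma_k>\tau\}}\Big)\mathbb E[\hat y_k^2|\mathscr L].
$$

The lengths are independent, so the $k$-th active sojourn has expected cost at least $c_0\mu(\tau)^ky_0^2$. The total cost is infinite.

Suppose $\mu(\tau)<1$, and let $0<h<\tau$. Use zero control except during the last $h$ time units of each active sojourn longer than $h$. If $\sigma_k<\tau-h$ and $j_{k+1}\ne j_k$, move the state onto $\mathbb Rb_{j_{k+1}}$ during this time. Otherwise move it to its orthogonal projection on $b_{j_k}^\perp$. This control is $\mathbb H^\tau$-admissible, and $z_k$ depends only on the chain up to the start of the $k$-th active sojourn. For $0<\eta\le1$,

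$$
\mathbb E\big(y_{k+1}^2+\eta|z_{k+1}|^2\big)\le\big(\mu(\tau-h)+K\eta\big)\mathbb Ey_k^2+Kh\,\mathbb E|z_k|^2,
$$

with $K$ independent of $h$ and $\eta$. The last term accounts for sojourns shorter than $h$. Choosing first $\eta$ and then $h$ small gives geometric decay of $\mathbb E|z_k|^2$. Since $2a<1$, the $k$-th cycle costs at most $K_h\mathbb E|z_k|^2$, and an initial outage has finite cost. Hence $\tau\in\mathcal T$.

### 4.2 The value of a forecast

In the next result the forecast need not be chronological.

**Theorem 4.4.** *Let $\tau_0\in\mathcal T$, and let $\delta$ be given by (3.1). There is $K>0$ such that for all $\tau\in[\tau_0,\infty)$, all forecasts $\mathbb H\supset\mathbb H^\tau$ and all $T\in(0,\infty]$,*

$$
0\le V^{\mathbb H}_T(x,i)-V^\infty_T(x,i)\le Ke^{-\delta\tau}|x|^2,\qquad
\|\bar Z^{\mathbb H}_T-\bar Z^\infty_\infty\|^2_{[0,T]}\le Ke^{-\delta\min(\tau,T)}|x|^2.\tag{4.4}
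$$

*Proof.* Consider the forecast which equals $\mathscr H_\infty$ at all times. Lemma 2.5 with $\mathscr A=\mathscr F^\alpha_\infty$ shows that $\bar Z^\infty_T$ is optimal for it. Since $\bar Z^{\mathbb H}_T$ is admissible for it, (2.1) gives

$$
\|\bar Z^{\mathbb H}_T-\bar Z^\infty_T\|^2_{[0,T]}=V^{\mathbb H}_T-V^\infty_T\le V^\tau_T-V^\infty_T .
$$

If $T\le\tau$, Lemma 2.5 with $\mathscr A=\mathscr F^\alpha_T$ shows that $V^\tau_T=V^\infty_T$. If $T>\tau$, this equality at horizon $\tau$ and Theorem 3.1 give

$$
V^\tau_T-V^\infty_T\le V^\tau_\infty-V^\infty_\tau=V^\tau_\infty-V^\tau_\tau\le Ke^{-\delta\tau}|x|^2.
$$

Finally, $\|\bar Z^\infty_T-\bar Z^\infty_\infty\|^2_{[0,T]}\le Ke^{-\delta T}|x|^2$ by (2.2) and (3.2). ∎

**Remark 4.5.** In general the decay in $\tau$ is no faster than exponential. Take $dX=u\,ds$ and $g=Q(j)x^2+u^2$, with $Q(1)=1$, $Q(2)=4$ and $\lambda_{12}=\lambda_{21}=1$. The clairvoyant Riccati solution satisfies $\dot P=P^2-Q(\alpha)$ and $1\le P\le2$. Completing the square,

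$$
V^\tau_\infty-V^\infty_\infty=\mathbb E\int_0^\infty|\bar u^\tau_\infty+P\bar X^\tau_\infty|^2ds
\ge\mathbb E\int_0^\infty|\bar X^\tau_\infty(s)|^2\operatorname{Var}\big(P(s)\,|\,\mathscr F^\alpha_{s+\tau}\big)ds.
$$

Given the path on $[s,s+\tau]$, the map $P(s+\tau)\mapsto P(s)$ has derivative at least $e^{-4\tau}$. Given $\alpha(s+\tau)$, the law of $P(s+\tau)$ is one of two fixed nondegenerate laws. Also $\mathbb E\int_0^\infty|\bar X^\tau_\infty|^2ds\ge x^2/K$, because $x^2\le2\,\mathbb E\int_0^\infty|\bar X^\tau_\infty\bar u^\tau_\infty|ds$ and the cost is at most $Kx^2$. Hence the gap is at least $e^{-8\tau}x^2/K$.

Now add a term $G(\alpha(s))dW'(s)$ to (1.1), where $G:\mathcal M\to\mathbb R^n$ and $W'$ is a further independent scalar Brownian motion. The controller also observes the past of $W'$. Denote the resulting value by $U^\tau_T(x,i)$.

**Corollary 4.6.** *Let $\tau_0\in\mathcal T$, and let $\delta$ be given by (3.1). For finite $\tau\ge\tau_0$ and finite $T$,*

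$$
0\le U^\tau_T(x,i)-U^\infty_T(x,i)\le K\big(1+|x|^2+Te^{-\delta\tau}\big).
$$

*Thus the lead time $\max(\tau_0,\delta^{-1}\log T)$ gives an expected regret which is bounded in $T$.*

*Proof.* The lower bound is clear. Given the path $\alpha$, the clairvoyant problem is a standard LQ problem with deterministic time-dependent coefficients. Let $P_T(\cdot)$ solve its Riccati equation with $P_T(T)=0$; see [17, Chapter 6]. Completing the square gives the conditional value

$$
\langle P_T(0)x,x\rangle+\int_0^T\langle P_T(r)G(\alpha(r)),G(\alpha(r))\rangle dr.
$$

By the Markov property,

$$
U^\infty_T(x,i)=V^\infty_T(x,i)+\int_0^T\mathbb E\,V^\infty_{T-r}\big(G(\alpha(r)),\alpha(r)\big)dr.
$$

Let $Z^r$ be the pair $\bar Z^\tau_\infty$ started at time $r$ from $(G(\alpha(r)),\alpha(r))$, evaluated on the shifted paths. Put

$$
Z(s)=\bar Z^\tau_\infty(s)+\int_0^sZ^r(s)\,dW'(r).
$$

Given $(\alpha,W)$, this integral is a Wiener integral. The process $Z$ has the required adaptedness, and by the stochastic Fubini theorem it solves the forced equation. The Itô isometry gives

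$$
U^\tau_T(x,i)\le V^\tau_\infty(x,i)+\int_0^T\mathbb E\,V^\tau_\infty\big(G(\alpha(r)),\alpha(r)\big)dr.
$$

Subtract, and use $V^\tau_\infty(z,j)-V^\infty_t(z,j)\le K(e^{-\delta\tau}+e^{-\delta t})|z|^2$, which follows from (3.2) and (4.4). ∎

### 4.3 Arbitrarily short forecasts

In this subsection $C=D=0$. Let

$$
\mathcal R_i=\sum_{k=0}^{n-1}\operatorname{range}\big(A(i)^kB(i)\big)
$$

be the reachable subspace of regime $i$, and let $\Pi_i$ be the orthogonal projection on $\mathcal R_i^\perp$. For a symmetric matrix $M\ge0$, define the *shorted matrix* $\mathcal S_i[M]$, as in [1], by

$$
\langle\mathcal S_i[M]x,x\rangle=\min_{v\in\mathcal R_i}\langle M(x+v),x+v\rangle .
$$

It is increasing in $M$ and vanishes on $\mathcal R_i$. A minimizer can be chosen linear in $x$.

Let $r_0\in[-\infty,\infty)$ be the infimum of the real numbers $r$ for which there are matrices $P(i)\ge0$ with $\ker P(i)=\mathcal R_i$ and

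$$
P(i)A(i)+A(i)^\top P(i)+\lambda_{ii}P(i)+\sum_{j\ne i}\lambda_{ij}\mathcal S_i[P(j)]\le rP(i),\qquad i\in\mathcal M.\tag{4.5}
$$

The left side vanishes on $\mathcal R_i$, so $P(i)=\Pi_i$ is a solution for large $r$.

**Theorem 4.7.** *Let $C=D=0$.*

(i) *If $r_0<0$, then every $\tau>0$ belongs to $\mathcal T$. This holds, for any generator, if each pair $(A(i),B(i))$ is controllable.*

(ii) *If every $\tau>0$ belongs to $\mathcal T$, then $r_0\le0$.*

*Proof.* (i) Take a solution of (4.5) with $r<0$. Choose matrices $\Gamma_{ij}$ such that

$$
\operatorname{range}(\Gamma_{ij}-I)\subset\mathcal R_i,\qquad \Gamma_{ij}^\top P(j)\Gamma_{ij}=\mathcal S_i[P(j)].
$$

Let $\xi$ start from $x$, solve $\dot\xi=A(\alpha)\xi$ between switches, and jump to $\Gamma_{ij}\xi$ at each switch from $i$ to $j$. The number $N$ of switches in $[0,L]$ is dominated by a Poisson variable. Hence $\sup_{[0,L]}|\xi|$ has finite moments of all orders. Dynkin's formula and (4.5) give

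$$
\mathbb E|\Pi_{\alpha(L)}\xi(L)|^2\le K\,\mathbb E\langle P(\alpha(L))\xi(L),\xi(L)\rangle\le Ke^{rL}|x|^2.
$$

Fix $L$ so large that the right side is at most $|x|^2/4$.

Let $0<h<\tau$, and cut $[0,L]$ at the switching times. On pieces of length at most $h$, use zero control. On a longer piece in regime $i$, use zero control until its last $h$ time units. Let $z$ be the endpoint which zero control would produce. During those last $h$ units, steer with minimal energy to $\Gamma_{ij}z$ if the next regime is $j$, or to $\Pi_iz$ if the piece ends at $L$. The correction lies in $\mathcal R_i$, so this is possible with energy at most $K_h|z|^2$.

This control is linear in $x$ and looks less than $\tau$ units ahead. The states at the endpoints of the pieces are bounded by $K^{N+1}e^{KL}|x|$, with $K$ independent of $h$. In particular, the control is square integrable. Almost surely, $X(L)=\Pi_{\alpha(L)}\xi(L)$ for all sufficiently small $h$. By dominated convergence, (3.3) holds with $\gamma=1/2$ for small $h$. Hence $\tau\in\mathcal T$.

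If every regime is controllable, then $P=0$ solves (4.5) for every $r$.

(ii) Fix $r>0$. We construct a solution of (4.5) from a sufficiently small $\tau\in\mathcal T$. Write $q_i=-\lambda_{ii}$ and $q=\max_iq_i$, and let $\theta$ be the first switching time. As before, controls may be taken not to depend on $W$.

*Step 1. A first-switch inequality.* Let $\langle M(i)x,x\rangle$ be the least infinite horizon cost of an $\mathbb H^\tau$-admissible control, conditional on $\{\alpha(0)=i,\ \theta>\tau\}$. It is finite because $\tau\in\mathcal T$, and it is a quadratic form by the argument of Proposition 2.1.

Under this conditioning, $(\theta,\alpha(\theta))$ has density $\lambda_{ij}e^{-q_i(t-\tau)}$ for $t>\tau$ and $j\ne i$. For $t\le\theta$ we have $X(t)\in e^{A(i)t}x+\mathcal R_i$. Given $(\theta,\alpha(\theta))=(t,j)$, the next sojourn exceeds $\tau$ with probability $e^{-q_j\tau}$. On that event the path of $\alpha$ on $[0,t+\tau]$ is determined, and therefore so is $X(t)$. The conditional remaining cost is then at least $\langle M(j)X(t),X(t)\rangle$.

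Discarding the remaining cost on the complementary event, we get

$$
\langle M(i)x,x\rangle\ge c_0\int_0^\infty e^{-q_it}|\Pi_ie^{A(i)t}x|^2dt+e^{-q\tau}\int_\tau^\infty f(t)\,dt,\tag{4.6}
$$

where

$$
f(t)=e^{-q_it}\langle N_ie^{A(i)t}x,e^{A(i)t}x\rangle\ge0,\qquad N_i=\sum_{j\ne i}\lambda_{ij}\mathcal S_i[M(j)].
$$

*Step 2. Removing the lead time.* The function $f$ belongs to a finite-dimensional space of real analytic functions which does not depend on $\tau$, $M$ or $x$. By equivalence of norms on this space,

$$
\sup_{[0,1]}f\le K_1\int_1^2f(t)\,dt,
$$

with $K_1$ depending only on the system. Put $t_0=\tau\max(1,q/r)$, so that $e^{-q\tau}\ge e^{-rt}$ for $t\ge t_0$. If $t_0\le1$, then

$$
e^{-q\tau}\int_\tau^\infty f\,dt-\int_0^\infty e^{-rt}f\,dt\ge\big(e^{-q\tau}-e^{-r}-K_1t_0\big)\int_1^2f\,dt.
$$

Choose $\tau$ so small that $t_0\le1$ and the coefficient on the right is nonnegative. This choice depends only on $r$ and the system.

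*Step 3. Construction of $P$.* Define

$$
P(i)=\int_0^\infty e^{-(q_i+r)t}\,e^{A(i)^\top t}(c_0\Pi_i+N_i)\,e^{A(i)t}\,dt .
$$

By (4.6) and Step 2, the integral converges and $P(i)\le M(i)$. Its kernel is $\mathcal R_i$, and

$$
P(i)A(i)+A(i)^\top P(i)-(q_i+r)P(i)+c_0\Pi_i+N_i=0.
$$

Monotonicity of $\mathcal S_i$ gives $\sum_{j\ne i}\lambda_{ij}\mathcal S_i[P(j)]\le N_i$. Hence (4.5) holds. As $r>0$ was arbitrary, $r_0\le0$. ∎

It is well known that controllability of each regime does not imply mean-square stabilizability; see [5] for the classical theory. Any system exhibiting this has critical lead time zero. Here is a direct instance.

**Example 4.8.** Let $C=D=0$, $\lambda_{12}=\lambda_{21}=1$, $a\ge1$, and

$$
A(1)=A(2)=\begin{pmatrix}a&1\\1&a\end{pmatrix},\qquad B(1)=\binom10,\qquad B(2)=\binom01 .
$$

Both regimes are controllable, so $(0,\infty]\subset\mathcal T$. Put $f(x,1)=x_2^2$ and $f(x,2)=x_1^2$. For every control value, the generator of $(X,\alpha)$ sends $f$ to $(x_1+x_2)^2+(2a-2)f\ge0$. Without a forecast, $\mathbb Ef(X(s),\alpha(s))$ is therefore nondecreasing. Hence $0\notin\mathcal T$, and $\mathcal T=(0,\infty]$.

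### 4.4 One bit of information

For any forecast with finite value, Proposition 2.1 shows that both terms on the right of (2.2) tend to zero. We now show that no rate is valid for general forecasts.

**Theorem 4.9.** *There is a system with $n=2$, $m=1$, $C=D=0$, $g=|x|^2+|u|^2$, two regimes and positive switching rates, which has a mean-square stabilizing feedback and the following property. For every function $\varepsilon(T)\ge0$ tending to $0$, there is an event $F\in\mathscr F^\alpha_\infty$ such that the forecast $\mathscr H_s=\mathscr F^\alpha_s\vee\sigma(F)$ satisfies*

$$
\mathbb E\int_T^\infty|\bar X^{\mathbb H}_\infty(s)|^2ds\ge\varepsilon(T),\qquad
\|\bar Z^{\mathbb H}_T-\bar Z^{\mathbb H}_\infty\|^2_{[0,T]}\ge\varepsilon(T)\tag{4.7}
$$

*for all large $T$, when $x=(0,1)^\top$ and $i=1$. In particular, $F$ can be chosen so that the exponential turnpike property fails.*

*Proof.* Let $\lambda_{12}=1$ and $\lambda_{21}=2$. The dynamics are

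$$
\text{regime 1:}\quad \dot x_1=u,\ \ \dot x_2=x_1+x_2;\qquad\qquad
\text{regime 2:}\quad \dot x_1=\tfrac34x_1,\ \ \dot x_2=\tfrac12x_2 .
$$

Start in regime $1$. Let $\theta$ be the first switching time, and let $\sigma$ be the length of the following sojourn. They are independent and exponential, with rates $1$ and $2$. For $v\ge0$,

$$
\mathbb E[e^{3\sigma/2};\sigma>v]=4e^{-v/2},\qquad \mathbb E[e^{\sigma};\sigma>v]=2e^{-v}.\tag{4.8}
$$

*Step 1. Stabilizability.* Put $w=x_1+x_2$. In regime $1$ use $u=-(1+2k)w-k^2x_2$ with $k\ge1$, and in regime $2$ use $u=0$. In regime $1$,

$$
\frac d{dt}\binom{x_2}{w/k}=k\begin{pmatrix}0&1\\-1&-2\end{pmatrix}\binom{x_2}{w/k}.
$$

The form $N(x)=k^{-2}x_1^2+x_2^2$ is comparable to $x_2^2+w^2/k^2$, with absolute constants. Hence $\mathbb EN(X(\theta))\le(K/k)N(x)$, with $K$ independent of $k$. By (4.8), a sojourn in regime $2$ multiplies the expectation of $N$ by at most $4$. For large $k$, each cycle therefore halves it. The expected cost of a cycle is bounded by a constant times the initial value of $N$. Thus the feedback is stabilizing, and $0\in\mathcal T$.

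*Step 2. Choice of the event.* Let $\eta(T)=(\varepsilon(T)+1/T)^{1/4}$. Choose $T_k\nearrow\infty$ such that $\eta(T)\le2^{-k-2}$ for $T\ge T_k$, and put

$$
p(t)=\tfrac14e^{-t/2}+\sum_{k\ge1}2^{-k-1}\mathbf 1_{[T_k,T_k+1]}(t).
$$

Then

$$
\tfrac14e^{-t/2}\le p(t)\le1,\qquad \int_0^\infty p\,dt=1,\qquad \int_T^\infty p\,dt\ge\eta(T)\quad(T\ge T_1).
$$

For a constant $L\ge1$ to be fixed below, define

$$
\phi(t)=L+t-\log p(t),\qquad F=\{\sigma>\phi(\theta)\}.
$$

We drop the superscript $\mathbb H$ from now on.

*Step 3. An upper bound on $F$.* Since $F\in\mathscr H_0$, the optimal pair also minimizes the cost restricted to $F$. Compare it with the control which vanishes until $\theta+\sigma$ and then follows the feedback of Step 1. Given $(\theta,\sigma)$, this control costs at most $Ke^{2\theta+\sigma}$. By (4.8),

$$
\mathbb E\Big[\mathbf 1_F\int_0^\infty|\bar X_\infty|^2ds\Big]\le K\int_0^\infty e^{t-\phi(t)}dt=Ke^{-L},\tag{4.9}
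$$

with $K$ independent of $L$.

*Step 4. A lower bound on $F$.* The optimal control does not depend on $W$, and $F\cap\{\theta>t\}$ is an atom of $\mathscr H_t$. On this event, $\bar X_\infty(t)$ equals a deterministic function $(x_1(t),x_2(t))$. Put $y(t)=e^{-t}x_2(t)$. Then $y(0)=1$ and $x_1(t)=e^t\dot y(t)$.

On $F$ we have $\sigma\ge1$. If $\theta=t$, the integral of $|\bar X_\infty|^2$ over $[t,t+\sigma]$ is therefore at least

$$
\tfrac12\big(e^{3\sigma/2}x_1(t)^2+e^\sigma x_2(t)^2\big).
$$

Use (4.8) with $v=\phi(t)$, and integrate against $e^{-t}dt$ over $t\ge T$. For every $T\ge0$ we obtain

$$
\mathbb E\Big[\mathbf 1_F\int_T^\infty|\bar X_\infty|^2ds\Big]\ge\int_T^\infty\Big(2e^{-L/2}e^{t/2}p(t)^{1/2}\dot y(t)^2+e^{-L}p(t)y(t)^2\Big)dt.\tag{4.10}
$$

Taking $T=0$ and using (4.9) gives $\int_0^\infty e^{t/2}p^{1/2}\dot y^2dt\le Ke^{-L/2}$. Also $\int_0^\infty e^{-t/2}p^{-1/2}dt\le8$. By the Cauchy–Schwarz inequality,

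$$
\sup_{t\ge0}|y(t)-1|^2\le Ke^{-L/2}.
$$

Fix $L$ so large that $y\ge1/2$. Then (4.10) yields

$$
\mathbb E\int_T^\infty|\bar X_\infty|^2ds\ge\tfrac14e^{-L}\eta(T),\qquad T\ge T_1.\tag{4.11}
$$

Since $\varepsilon\le\eta^4$ and $\eta\to0$, the first inequality in (4.7) follows.

*Step 5. The finite horizon error.* Let $Z^0$ be the infinite horizon optimal pair without a forecast. Then $Y=\bar Z_\infty-Z^0$ is an $\mathbb H$-admissible pair of finite cost starting from $0$. By Proposition 2.1(i), $\langle\bar Z_\infty,Y\rangle_{[0,\infty)}=0$ and $\langle\bar Z_T,Y\rangle_{[0,T]}=0$. Writing $b_T=\|\bar Z_\infty\|_{[T,\infty)}$, we get

$$
\langle\bar Z_T-\bar Z_\infty,Y\rangle_{[0,T]}=\langle\bar Z_\infty,Y\rangle_{[T,\infty)}\ge b_T^2-b_T\|Z^0\|_{[T,\infty)}.
$$

By (2.2) and (3.2), $\|Z^0\|_{[T,\infty)}$ decays exponentially. By (4.11), $b_T^2\ge T^{-1/4}/K$. Hence the right side is at least $b_T^2/2$ for large $T$. The Cauchy–Schwarz inequality now gives

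$$
\|\bar Z_T-\bar Z_\infty\|^2_{[0,T]}\ge b_T^4/K\ge\eta(T)^2/K\ge\varepsilon(T)
$$

for large $T$. This proves (4.7).

Finally, suppose (4.1) holds, with $Z_*=0$. Letting $T\to\infty$ and using Proposition 2.1(ii) shows that $\|\bar Z_\infty\|_{[s,\infty)}$ decays exponentially. This contradicts (4.7) for $\varepsilon(T)=1/T$. ∎

The mechanism is as follows. On $F$, the controller knows that the later the outage starts, the longer it will last. It can reduce $x_2$ only by moving $x_1$, which the outage amplifies more strongly. It therefore lets $x_2$ grow, and a slowly vanishing part of the cost is paid at very late times.

## 5 Concluding Remarks

For positive definite weights and a forecast with fixed lead time, finiteness of the expected cost is the exact condition for the exponential turnpike property. A finite lead time stabilizes whatever complete foreknowledge stabilizes, and the remaining loss is exponentially small in the lead time. Theorem 4.9 shows that the turnpike estimate needs some restriction on the forecast, such as Definition 2.3, even when the system is stabilizable without one.

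Three questions are not settled here: the borderline case $r_0=0$ of Theorem 4.7, a counterpart of that theorem with Brownian noise, and a bound for the control error at each fixed time which is uniform in the lead time.

## References

[1] W. N. Anderson, Jr. and G. E. Trapp, Shorted operators II, *SIAM J. Appl. Math.* 28 (1975), 60–71.

[2] D. A. Carlson, A. B. Haurie and A. Leizarowitz, *Infinite Horizon Optimal Control: Deterministic and Stochastic Systems*, 2nd ed., Springer, 1991.

[3] R. Dorfman, P. A. Samuelson and R. M. Solow, *Linear Programming and Economic Analysis*, McGraw-Hill, 1958.

[4] R. Essick, J.-W. Lee and G. E. Dullerud, Control of linear switched systems with receding horizon modal information, *IEEE Trans. Automat. Control* 59 (2014), 2340–2352.

[5] Y. Ji and H. J. Chizeck, Controllability, stabilizability, and continuous-time Markovian jump linear quadratic control, *IEEE Trans. Automat. Control* 35 (1990), 777–788.

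[6] X. Li, F. Wu and X. Zhang, Turnpike properties for zero-sum stochastic linear quadratic differential games of Markovian regime switching system, arXiv:2509.09358.

[7] X. Lin and N. Touzi, Ergodic linear-quadratic optimal control with stochastic coefficients, arXiv:2610.30219.

[8] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu and A. Wierman, Perturbation-based regret analysis of predictive control in linear time varying systems, *Advances in Neural Information Processing Systems* 34 (2021).

[9] B. Lincoln and A. Rantzer, Relaxing dynamic programming, *IEEE Trans. Automat. Control* 51 (2006), 1249–1260.

[10] J. Liu, L. Lessard and P. Seiler, Stochastic LQR design with disturbance preview, arXiv:2412.06662.

[11] H. Mei, S. Rachev and R. Wang, Turnpike property of mean-field linear-quadratic optimal control problems in infinite-horizon with regime switching, arXiv:2511.01731.

[12] H. Mei, R. Wang and J. Yong, Turnpike property of stochastic linear-quadratic optimal control problems in large horizons with regime switching I: Homogeneous cases, arXiv:2506.09337.

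[13] J. von Neumann, A model of general economic equilibrium, *Rev. Econom. Stud.* 13 (1945), 1–9.

[14] A. Rantzer, Relaxed dynamic programming in switching systems, *IEE Proc. Control Theory Appl.* 153 (2006), 567–574.

[15] J. Sun, H. Wang and J. Yong, Turnpike properties for stochastic linear-quadratic optimal control problems, *Chinese Ann. Math. Ser. B* 43 (2022), 999–1022.

[16] J. Sun and J. Yong, Turnpike properties for mean-field linear-quadratic optimal control problems, *SIAM J. Control Optim.* 62 (2024), 752–775.

[17] J. Yong and X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*, Springer, 1999.

[18] C. Yu, G. Shi, S.-J. Chung, Y. Yue and A. Wierman, The power of predictions in online control, *Advances in Neural Information Processing Systems* 33 (2020).
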